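# The Gaussian Limit of Randomized Signature Holds Exactly up to the Square Root of the Signature Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuchiero, Gonon, Grigoryeva, Ortega and Teichmann motivate random reservoirs by projecting the equation of the truncated signature, of dimension $n$, to $\mathbb R^k$ with a Gaussian Johnson–Lindenstrauss map. As the truncation level grows, the projected vector fields become matrices with independent normal entries. We determine how large $k$ can be in this statement. For a fixed number of controls and $k\ge4$, the total variation distance to independent Gaussian matrices has order $\min\{1,k^2/n\}$, and we compute its limit when $k^2/n$ converges. No nonzero linear system of dimension $n$ with a fixed number of controls stays Gaussian for $k$ of larger order. The Itô form of the signature equation, although still nilpotent, has the smaller threshold $n^{1/3}$.

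These statements follow from a two-sided Berry–Esseen theorem for Gaussian projections of a fixed number of arbitrary real matrices. Its proof combines an exact saddle point formula with a matrix Student bound on the Laplace transform.

## 1 Introduction

In reservoir computing one draws a dynamical system at random and trains only a readout. An explanation of why random systems should be useful was proposed in [1], following the discrete-time analysis in [2]: a random reservoir is what the signature looks like after compression.

Let $\mathbb A_d^M$ be the free nilpotent algebra of step $M$ on $e_1,\dots,e_d$, and let $n$ be its dimension. The truncated signature of a control $u$ solves

$$d\,\mathrm{Sig}_t=\sum_{i=1}^d \mathrm{Sig}_t\,e_i\,du^i_t,\qquad \mathrm{Sig}_0=1. \tag{1}$$

There are two ways to produce $d$ random linear vector fields on $\mathbb R^k$:

- Draw a Gaussian Johnson–Lindenstrauss map $f:\mathbb A_d^M\to\mathbb R^k$ and take $y\mapsto f(f^*(y)e_i)$. These fields come from (1), and their entries are dependent.
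- Draw $d$ matrices with independent normal entries. This is the usual model in practice and in later theory, for example [3, 4].

Theorem 3.4 of [1] says that, after scaling, the two constructions agree as $M\to\infty$. It gives no rate and does not say how fast $k$ may grow. The authors attribute the phenomenon to the nilpotent structure of (1).

We show that for fixed $d$ the constructions agree in total variation if and only if $k=o(\sqrt n)$. When $k^2/n\to\lambda$, their distance tends to

$$2\Phi\Big(\frac{d\sqrt{d^2+2}}{4}\,\lambda\Big)-1,$$

where $\Phi$ is the standard normal distribution function. The reason for the exponent $1/2$ is parity. Each field in (1) changes the length of a word by exactly one, so all third cumulants vanish. Nilpotency alone does not give this exponent.

The closest earlier results concern Wishart matrices $GG^\top$, where $G$ is a $k\times n$ Gaussian matrix. Their threshold $k\asymp n^{1/3}$ was found in [5, 6], and their limiting distance at the threshold in [7]. For the off-diagonal part of $GTG^\top$ with one positive semidefinite $T$, the threshold was bounded in [8] and determined in [9]. The roles of triangles and four-cycles were identified in [10] for masked Wishart matrices, which include products of two independent Gaussian matrices. For a scalar random variable in a fixed Wiener chaos, the third and fourth cumulants give the exact order of the total variation distance [11].

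These results do not cover (1). Its matrices are neither normal nor commuting, and the same Gaussian vectors occur on both sides of each product. We therefore prove a theorem for any fixed number of real matrices, with no assumption of positivity, symmetry or commutativity. It gives the order of the distance for every $n$ and every $k\ge4$. To our knowledge this is new even for one indefinite symmetric matrix.

Our results concern the law of the projected vector fields. They do not remove the signature-dependent forcing term in Theorem 3.3 of [1].

## 2 Random projections of linear controlled differential equations

Consider a linear system $dx_t=\sum_{j=1}^d L_jx_t\,du^j_t$ on $\mathbb R^n$, with the $L_j$ not all zero. Let $G$ be a $k\times n$ matrix with independent $N(0,1)$ entries. Up to scaling, the projected vector fields are $GL_jG^\top$. We write $|\cdot|$ for the Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm.

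**Definition 2.1.** Let $\Delta_k$ be the total variation distance between $(GL_jG^\top)_{j\le d}$ and the Gaussian vector with the same mean and covariance. Let $T_1,\dots,T_p$ be an orthonormal basis of $\mathcal T=\operatorname{span}\{L_j,L_j^\top\}$, so that $p\le2d$. Put

$$\alpha^2=\sum_{i_1,i_2,i_3}(\operatorname{tr}T_{i_1}T_{i_2}T_{i_3})^2,\qquad \beta^2=\sum_{i_1,\dots,i_4}(\operatorname{tr}T_{i_1}T_{i_2}T_{i_3}T_{i_4})^2,$$

$$\sigma_k^2=\frac{k^3\alpha^2}{6}+\frac{k^4\beta^2}{8},\qquad \kappa=\max\{\|T\|:T\in\mathcal T,\ |T|=1\}.$$

The numbers $\alpha$ and $\beta$ are Hilbert–Schmidt norms of multilinear forms on $\mathcal T$, so they do not depend on the basis.

**Theorem 2.2.**

1. *There are $c,C>0$, depending only on $d$, such that for every $n$, every such system and every $k\ge4$,*
$$c\min\{1,\sigma_k\}\le\Delta_k\le C\min\{1,\sigma_k\}.$$
2. *Consider a sequence of systems with $d$ fixed, $k\to\infty$, $k\kappa^2\to0$ and $\sigma_k\to\sigma\in[0,\infty]$. Then $\Delta_k\to2\Phi(\sigma/2)-1$.*

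*Remark* 2.3. For the single matrix $L_1=I$ we have $\alpha^2=1/n$ and $\beta=1/n$, and part 2 recovers the formula of [7]. For a single $T\ge0$ with $|T|=1$ we have $\beta\le\alpha^{4/3}$. Part 1 then gives $\Delta_k\asymp\min\{1,k^{3/2}\operatorname{tr}T^3\}$, which is the threshold of [9] with a sharp rate.

**Corollary 2.4.** *Every nonzero linear system on $\mathbb R^n$ with $d$ controls satisfies $\Delta_k\ge c\min\{1,k^2/n\}$ for $k\ge4$, where $c>0$ depends only on $d$.*

## 3 The threshold for randomly projected signature dynamics

Let $d,M\ge1$. The words of length at most $M$ form an orthonormal basis of $\mathbb A_d^M\cong\mathbb R^n$. Let $R_i$ be right multiplication by $e_i$, and let $m=(n-1)/d$ be the number of words of length less than $M$. Put

$$A_i=m^{-1/2}\,GR_iG^\top,\qquad i=1,\dots,d.$$

With $f=k^{-1/2}G$, the vector fields in Theorem 3.4 of [1] are the $A_i$ multiplied by $k^{-1}\sqrt{m/n}$. Let $\mathcal G$ be the law of $d$ matrices of size $k\times k$ with independent $N(0,1)$ entries.

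**Theorem 3.1.** *There are $c,C>0$, depending only on $d$, such that for all $M\ge1$ and $k\ge4$,*

$$c\min\Big\{1,\frac{k^2}n\Big\}\le d_{\rm TV}\big((A_1,\dots,A_d),\mathcal G\big)\le C\min\Big\{1,\frac{k^2}n\Big\}.$$

*If $d$ is fixed, $M\to\infty$ and $k^2/n\to\lambda\in[0,\infty]$, the distance converges to*

$$2\Phi\Big(\frac{d\sqrt{d^2+2}}{4}\,\lambda\Big)-1.$$

*Remark* 3.2. Below the threshold, the two constructions can be coupled to give identical matrices with probability $1-O(k^2/n)$. For $d\ge2$ this allows $k$ to grow exponentially in $M$. By Corollary 2.4, the signature equation has the largest possible order of threshold.

For Brownian controls, the Itô form of the Stratonovich equation (1) has the additional drift $\frac12\mathrm{Sig}_t\sum_ie_i^2\,dt$. The matrices still generate a nilpotent algebra, but the threshold changes.

**Proposition 3.3.** *Let $M\ge2$ and $R_0=\sum_iR_i^2$. For the system with matrices $R_0,R_1,\dots,R_d$ and $k\ge4$, the distance $\Delta_k$ is comparable to $\min\{1,\sqrt{k^3/n}\}$, with constants depending only on $d$.*

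Theorem 3.4 of [1] also mentions the bias terms $f(\mathrm{Sig}_te_i)$. For a deterministic control they are exactly Gaussian, since they are linear in $G$. What remains is their dependence on the matrices.

**Proposition 3.4.** *Let $d\ge2$, and let $U\subset\mathbb A_d^M$ be a deterministic subspace of dimension $r\ge1$. Then, with $C$ depending only on $d$,*

$$d_{\rm TV}\big((A_1,\dots,A_d,f|_U),\ \mathcal G\otimes\operatorname{Law}(f|_U)\big)\le Ck\sqrt{r/n}.$$

In particular, the biases at $J$ prescribed times are asymptotically independent of the matrices when $Jk^2=o(n)$.

## A Gaussian tools

The published results that we use are collected here.

**Theorem A.1.** *Let $X$ be a standard Gaussian vector in a Euclidean space. Let $N$ be a $k\times\nu$ matrix with independent $N(0,1)$ entries, $k\le\nu$.*

1. [12] *The events $s_{\max}(N)>\sqrt\nu+\sqrt k+t$ and $s_{\min}(N)<\sqrt\nu-\sqrt k-t$ each have probability at most $e^{-t^2/2}$, for $t\ge0$.*
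2. [13] *The determinant of $NN^\top$ is distributed as a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-k+1}$. For $S\ge0$ we have $\mathbb E\,e^{-\operatorname{tr}(SNN^\top)/2}=\det(I+S)^{-\nu/2}$.*
3. [14] *If $X'$ is centred Gaussian with covariance at most $I$, then $\mathbb P(\rho(X')>t)\le\mathbb P(\rho(X)>t)$ for every norm $\rho$.*
4. ([15] and Herbst's argument) *Let $\Omega$ be convex with nonempty interior. If $F$ is real and $\lambda$-Lipschitz on $\Omega$ and $\mathbb E[F(X)\mid X\in\Omega]=0$, then $\mathbb E[e^{F(X)}\mid X\in\Omega]\le e^{\lambda^2/2}$.*
5. [16] *A polynomial $H$ in $X$ of degree at most four satisfies $\|H\|_{L^4}\le9\|H\|_{L^2}$. By Hölder's inequality, $\|H\|_{L^1}\ge\|H\|_{L^2}/81$.*
6. [17] *For a nonconstant real polynomial $F$, the total variation distance between $F(X)$ and the normal law with the same mean and variance is at most*
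$$2\sqrt5\,(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F.$$

## B The density of the projected vector fields

From now on $c,C,c_0,C_0$ are positive constants depending only on $d$. The values of $c$ and $C$ may change from line to line.

Choose the basis so that each $T_i$ is symmetric or antisymmetric, and put

$$\tau=\sum_{i,j}|T_iT_j|^2=\operatorname{tr}\Big[\Big(\sum_iT_i^\top T_i\Big)^2\Big].$$

By the definition of $\alpha$ and the Cauchy–Schwarz inequality,

$$|\operatorname{tr}T_{i_1}T_{i_2}T_{i_3}|\le\alpha,\qquad|\operatorname{tr}T_{i_1}\cdots T_{i_r}|\le\tau\kappa^{r-4}\quad(r\ge4). \tag{2}$$

We also have

$$\alpha^2\le\tau,\qquad\kappa^4\le\tau\le p^2\kappa^2,\qquad\tau/p\le\beta\le p^2\tau. \tag{3}$$

The first inequality is Bessel's. The second pair follows from $T^\top T\le\sum_iT_i^\top T_i$ for unit $T\in\mathcal T$, and from $|T_iT_j|\le\kappa$. The last pair follows from (2) and the fact that $\tau$ is a signed sum of $p^2$ of the traces defining $\beta$.

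Set

$$\varepsilon=\varepsilon_k=k^{3/2}\alpha+k^2\tau,\qquad\gamma=\sqrt k\,\kappa.$$

Then $c\sigma_k\le\varepsilon\le C\sigma_k$ and $\gamma^4\le\varepsilon$.

Let $\mathcal H$ be the space of tuples $x=(x_1,\dots,x_p)$ of real $k\times k$ matrices in which $x_i$ has the same symmetry type as $T_i$. Its dimension $D$ is at most $pk^2$. We identify $x$ isometrically with the symmetric matrix $\sum_ix_i\otimes T_i$. Define $Y\in\mathcal H$ by

$$Y_i=2^{-1/2}\big(GT_iG^\top-(\operatorname{tr}T_i)I\big).$$

If $g\in\mathbb R^{kn}$ lists the entries of $G$, then $\langle Y,x\rangle=2^{-1/2}(g^\top xg-\operatorname{tr}x)$. So $Y$ is centred with identity covariance. The tuple $(GL_jG^\top)_j$ is an injective affine image of $Y$. Hence

$$\Delta_k=d_{\rm TV}(Y,X),$$

where $X$ is standard Gaussian on $\mathcal H$. Passing to upper left corners shows that $\Delta_k$ is nondecreasing in $k$.

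On the complexification $\mathcal H_{\mathbb C}$ define the norm and the balls

$$\rho(z)=k^{-1/2}\sum_i\|z_i\|,\qquad\Omega_b=\{z:\rho(z)\le b\}.$$

Then $\|z\|\le\gamma\rho(z)$ and $|z|\le k\rho(z)$. Each $X_i$ has the law of $(N\pm N^\top)/2$ with $N$ square. Theorem A.1(1) therefore gives

$$\mathbb P(\rho(X)>b)\le e^{-cb^2k}\qquad(b\ge C). \tag{4}$$

The Laplace transform of $Y$, with the pairing extended bilinearly, is

$$\Lambda(z)=\mathbb E\,e^{\langle Y,z\rangle}=e^{-\operatorname{tr}z/\sqrt2}\det(I-\sqrt2z)^{-1/2},\qquad\|\operatorname{Re}z\|<1/\sqrt2.$$

For $\|z\|<1/\sqrt2$ it equals $\exp(\frac12\operatorname{tr}z^2+K(z))$, where

$$K(z)=\sum_{r\ge3}\frac{2^{r/2}}{2r}\operatorname{tr}z^r.$$

Let $P(z)=\frac{\sqrt2}3\operatorname{tr}z^3+\frac12\operatorname{tr}z^4$ be the sum of the first two terms. Let $W$ be an independent copy of $X$, and put

$$Z=X+\mathrm iW,\qquad H(x)=\mathbb E\,P(x+\mathrm iW).$$

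**Lemma B.1.** *For all $z\in\mathcal H_{\mathbb C}$,*

$$|\nabla P(z)|\le C\varepsilon(1+\rho(z))^3,\qquad\|\nabla^2P(z)\|\le C\varepsilon(1+\rho(z))^2/k.$$

*If $b\ge1$ and $b\gamma\le1/3$, then on $\Omega_b$ the function $K$ is $C\varepsilon b^3$-Lipschitz and $K-P$ is $C\varepsilon\gamma b^4$-Lipschitz. Both have mean zero under the law of $Z$ conditioned on $\Omega_b$.*

*Proof.* The derivative of $\operatorname{tr}z^r$ in the direction $v$ is $r$ times

$$\operatorname{tr}(z^{r-1}v)=\sum_{i_1,\dots,i_r}\operatorname{tr}(z_{i_1}\cdots z_{i_{r-1}}v_{i_r})\operatorname{tr}(T_{i_1}\cdots T_{i_r}).$$

The absolute values of the first factors sum to at most $(\sqrt k\rho(z))^{r-1}\sqrt{kp}\,|v|$. By (2), the whole expression is at most $\sqrt p\,\varepsilon\rho(z)^2|v|$ for $r=3$, and at most $\sqrt p\,\varepsilon\rho(z)^3(\gamma\rho(z))^{r-4}|v|$ for $r\ge4$. Summing a geometric series gives the gradient and Lipschitz bounds.

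In a second derivative, bound both directions in Hilbert–Schmidt norm and the other factors in operator norm. This gives $C(\alpha\sqrt k\rho(z)+\tau k\rho(z)^2)$, as claimed.

Finally, $\Omega_b$ and the law of $Z$ are invariant under $z\mapsto e^{\mathrm i\phi}z$. Each $\operatorname{tr}Z^r$ therefore has conditional mean zero. $\square$

**Lemma B.2.** *The polynomial $H$ is real, $\mathbb EH(X)=0$, and $\mathbb E|P(Z)|^2\le16\,\mathbb EH(X)^2$. Moreover,*

$$0\le\mathbb EH(X)^2-\binom k3\alpha^2-3\binom k4\beta^2\le C(k^2\alpha^2+k^3\beta^2).$$

*In particular $\|H(X)\|_{L^2}$ is comparable to $\varepsilon$ for $k\ge4$, and $\mathbb EH(X)^2=\sigma_k^2(1+O(1/k))$.*

*Proof.* Use the orthonormal coordinates $\sqrt2(x_i)_{jl}$ for $j<l$, together with $(x_i)_{jj}$ when $T_i$ is symmetric. Write $P=\sum_\mu c_\mu\xi^\mu$ in these coordinates $\xi$.

For standard normal $\omega$, the expectation $\mathbb E(t+\mathrm i\omega)^r$ is the monic Hermite polynomial $\mathrm{He}_r(t)$. Thus $H=\sum_\mu c_\mu\mathrm{He}_\mu$, and

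$$\mathbb EH(X)^2=\sum_\mu c_\mu^2\,\mu!,\qquad\mathbb E|P(Z)|^2=\sum_\mu2^{|\mu|}c_\mu^2\,\mu!.$$

Expand $\operatorname{tr}x^r$, for $r=3,4$, over closed walks in $\{1,\dots,k\}$ with edge labels $i_1,\dots,i_r$. A labelled cycle on $r$ distinct vertices is traversed by $2r$ walks. They contribute equally, because the trace is invariant under rotation and transposition. The resulting monomial is square-free, and its coefficient in $P$ is $\pm\operatorname{tr}(T_{i_1}\cdots T_{i_r})$. There are $\binom k3$ triangles and $3\binom k4$ four-cycles.

Walks with a repeated vertex give different monomials. There are at most $Ck^{r-1}$ of these, with coefficients bounded by $C\alpha$ for $r=3$ and by $C\beta$ for $r=4$. $\square$

The next lemma is the main estimate. It bounds $\Lambda$ in all imaginary directions by a $k\times k$ determinant. The loss in the quadratic term is only of order $1/k$. This matters because we shall integrate over about $k^2$ variables, while the tail in (4) is only exponential in $k$.

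**Lemma B.3.** *Let $a\ge1$ and $a\gamma\le1/3$. Let $x,w\in\mathcal H$ with $\rho(x)\le a$. Put $S=S(w)=\sum_iw_i^\top w_i$ and $\eta=3p\varepsilon a^2/k$. Then*

$$|\Lambda(x+\mathrm iw)|\le\Lambda(x)\det\Big(I_k+\frac{6\tau S}{1+\eta}\Big)^{-1/(12\tau)}.$$

*Proof.* The matrix $B=I-\sqrt2x$ has spectrum in $[1/2,3/2]$. With $\tilde w=B^{-1/2}wB^{-1/2}$,

$$\log\frac{|\Lambda(x+\mathrm iw)|}{\Lambda(x)}=-\frac14\log\det(I+2\tilde w^2)=-\frac14\int_0^2\operatorname{tr}\big[\tilde w^2(I+t\tilde w^2)^{-1}\big]dt.$$

Completing the square shows that, for every real matrix $v$,

$$\operatorname{tr}\big[\tilde w^2(I+t\tilde w^2)^{-1}\big]\ge2\langle\tilde w,v\rangle-|v|^2-t|\tilde wv|^2. \tag{5}$$

Take $v=B^{1/2}yB^{1/2}$, where $y=\sum_iy_i\otimes T_i$ and the $y_i$ are arbitrary real $k\times k$ matrices. Then $\langle\tilde w,v\rangle=\sum_i\langle w_i,y_i\rangle$. Expanding in the $T_i$ and using (2),

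$$\begin{aligned}|v|^2&=|y|^2-\sqrt2\operatorname{tr}\big[x(y^\top y+yy^\top)\big]+2\operatorname{tr}(xy^\top xy)\\&\le\big(1+2\sqrt2\,p\,\alpha a\sqrt k+2p\,\tau a^2k\big)|y|^2\le(1+\eta)\sum_i|y_i|^2.\end{aligned}$$

By the triangle and Cauchy–Schwarz inequalities,

$$|\tilde wv|^2\le3|wy|^2\le3\Big(\sum_{i,j}|w_jy_i|\,|T_jT_i|\Big)^2\le3\tau\sum_i\operatorname{tr}(y_i^\top Sy_i).$$

Now choose $y_i=((1+\eta)I+3t\tau S)^{-1}w_i$. Since also $S=\sum_iw_iw_i^\top$, the right side of (5) is at least

$$\operatorname{tr}\big[S((1+\eta)I+3t\tau S)^{-1}\big].$$

Its integral over $t\in[0,2]$ is $(3\tau)^{-1}\log\det(I+6\tau S/(1+\eta))$. $\square$

We now invert the Laplace transform. Shifting the contour is the classical device of [18]. A matrix Student law also appears in [19], in a different transform of the isotropic Wishart law.

**Lemma B.4.** *Suppose that $C_0\le a\le b$, $b\gamma\le1/6$ and $\varepsilon a^2\le c_0k$. Then $Y$ has a continuous density $\ell$ with respect to the law of $X$. The real function*

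$$\ell_0(x)=\mathbb E\big[e^{K(x+\mathrm iW)};\ x+\mathrm iW\in\Omega_{2b}\big]$$

*satisfies, whenever $\rho(x)\le a$,*

$$|\ell(x)-\ell_0(x)|\le e^{C\varepsilon a^4k}\big(e^{-cb^2k}+e^{-ck^2/\varepsilon}\big). \tag{6}$$

*Proof.* The function $\ell_0$ is real by the symmetry $W\mapsto-W$. Put $\nu=\lfloor1/(6\tau)\rfloor$. For $c_0$ small we have $\eta\le1$, $\nu\ge16pk$ and $\nu\ge k^2/(12\varepsilon)$.

Let $\Theta=NN^\top/\nu$, with $N$ as in Theorem A.1. The function $(1+s/\nu)^{-\nu/2}$ decreases in $\nu$ for $s\ge0$. Lemma B.3 and Theorem A.1(2) thus give

$$\frac{|\Lambda(x+\mathrm i\sqrt{1+\eta}\,w)|}{\Lambda(x)}\le\det(I+S(w)/\nu)^{-\nu/2}=\mathbb E\,e^{-\operatorname{tr}(\Theta S(w))/2}. \tag{7}$$

Let $\vartheta_1,\dots,\vartheta_k$ be the eigenvalues of $\Theta$. The quadratic form $w\mapsto\operatorname{tr}(\Theta S(w))$ on $\mathcal H$ has eigenvalues $(\vartheta_j+\vartheta_l)/2$. Here $j\le l$ for each symmetric component and $j<l$ for each antisymmetric one. By the arithmetic–geometric mean inequality, its determinant is at least $(\det\Theta)^{D/k}$.

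For a positive integer $q<h/2$ we have $\mathbb E(\chi_h^2)^{-q}\le(h-2q)^{-q}$. Hence

$$\mathbb E(\det\Theta)^{-pk}\le\Big(1-\frac{(2p+1)k}\nu\Big)^{-pk^2}\le e^{C\varepsilon k}.$$

Since $D/k\le pk$, the same bound holds for $\mathbb E(\det\Theta)^{-D/k}$. In particular, (7) is integrable in $w$.

By Theorem A.1(1), $\Theta\ge I/4$ outside an event of probability $e^{-\nu/32}$. When $\Theta\ge I/4$, the Gaussian law with density proportional to $e^{-\operatorname{tr}(\Theta S(w))/2}$ has covariance at most $4I$. By Theorem A.1(3) and (4), it gives mass at most $e^{-cb^2k}$ to $\{\rho>b/\sqrt2\}$. Integrating (7) and applying Cauchy–Schwarz in $\Theta$, we obtain

$$(2\pi)^{-D/2}\int_{\rho(w)>b}\frac{|\Lambda(x+\mathrm iw)|}{\Lambda(x)}\,dw\le(1+\eta)^{D/2}e^{C\varepsilon k}\big(e^{-cb^2k}+e^{-c\nu}\big). \tag{8}$$

Integrability at $x=0$ shows that $Y$ has a continuous Lebesgue density $\varphi$. The function $y\mapsto e^{\langle x,y\rangle}\varphi(y)$ has the integrable Fourier transform $\Lambda(x+\mathrm i\,\cdot)$. Inverting at $y=x$ and dividing by the Gaussian density gives the exact formula

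$$\ell(x)=(2\pi)^{-D/2}\int_{\mathcal H}e^{-|x|^2/2-\mathrm i\langle x,w\rangle}\Lambda(x+\mathrm iw)\,dw.$$

Where $x+\mathrm iw\in\Omega_{2b}$, the integrand equals $e^{K(x+\mathrm iw)-|w|^2/2}$. That region contributes $\ell_0(x)$.

Elsewhere $\rho(w)>b$, so the contribution is at most $e^{K(x)}$ times (8). Lemma B.1 and $|x|\le ka$ give $|K(x)|\le C\varepsilon a^4k$. Also $(1+\eta)^{D/2}\le e^{C\varepsilon a^2k}$. This proves (6). $\square$

## C Proofs

### C.1 Proof of Theorem 2.2, part 1

*Small $\varepsilon$.* Suppose $\varepsilon\le\varepsilon_*$, where $\varepsilon_*$ is a sufficiently small constant. Take $a=b=\log(1/\varepsilon)$ and $\Omega=\Omega_{2b}$. Since $\gamma\le\varepsilon^{1/4}$, Lemma B.4 applies. Uniformly in $k$, the right side of (6), $\mathbb P(\rho(X)>a)$ and $\mathbb P(Z\notin\Omega)$ are all at most $\varepsilon^4$.

Apply Lemma B.1 and Theorem A.1(4) to real and imaginary parts. Evaluating all functions at $Z$, we get

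$$\mathbb E\big[|e^K-1-K|;\Omega\big]\le\mathbb E\big[|K|^2e^{|K|};\Omega\big]\le C\varepsilon^2b^6,\qquad\mathbb E\big[|K-P|;\Omega\big]\le C\varepsilon^{5/4}b^4.$$

By Lemma B.2 and Cauchy–Schwarz, $\mathbb E[1+|P|;\Omega^c]\le C\varepsilon^2$. Consequently

$$\mathbb E\big[|\ell(X)-1-H(X)|;\ \rho(X)\le a\big]\le C\varepsilon^{6/5}.$$

Now $\Delta_k=\mathbb E(1-\ell(X))_+$, and the integrand is at most one. Also $\mathbb E[1+|H(X)|;\rho(X)>a]\le C\varepsilon^2$. Since $H(X)$ is centred,

$$\Delta_k=\tfrac12\mathbb E|H(X)|+O(\varepsilon^{6/5}).$$

By Lemma B.2 and Theorem A.1(5), $\mathbb E|H(X)|$ is comparable to $\varepsilon$. So $c\varepsilon\le\Delta_k\le C\varepsilon$ once $\varepsilon_*$ is small enough.

*Large $\varepsilon$.* It remains to show that $\Delta_k\ge c$ when $\varepsilon_k>\varepsilon_*$. Note that $\varepsilon_{j+1}\le2\varepsilon_j$ for $j\ge4$. If $\varepsilon_4\le\varepsilon_*$, some $j$ with $4\le j<k$ has $\varepsilon_*/2<\varepsilon_j\le\varepsilon_*$. Then $\Delta_k\ge\Delta_j\ge c$.

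If $\varepsilon_4>\varepsilon_*$, then $\tau\ge c$ by (3). Some $T_i$ then has singular values $s_j$ with $\sum s_j^2=1$ and $\sum s_j^4\ge\tau/p^2\ge c$. The entry $(GT_iG^\top)_{12}$ is centred with variance one, and

$$\mathbb E\cos\big((GT_iG^\top)_{12}\big)=\prod_j(1+s_j^2)^{-1/2}\ge\exp\Big(-\frac12+\frac18\sum_js_j^4\Big).$$

The Gaussian value is $e^{-1/2}$, so again $\Delta_k\ge c$. $\square$

### C.2 Proof of Theorem 2.2, part 2

Suppose first that $\sigma<\infty$. Then $\varepsilon$ is bounded and $\gamma\to0$. Fix $a$ large, and then fix $b\ge a$ so large that the right side of (6) tends to zero. The hypotheses of Lemma B.4 hold eventually. By (4), $\ell(X)-\ell_0(X)\to0$ in probability.

We identify the limit of $\ell_0(X)$ by a second moment computation, as in small subgraph conditioning [20]. Let $W'$ be another independent copy of $X$, and put $Z'=X+\mathrm iW'$. Consider the centred vector

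$$\big(H(X),P(Z),P(Z')\big).$$

It is bounded in $L^2$ by Lemma B.2. It suffices to work along subsequences on which its real covariance matrix converges.

By Lemma B.1 and (4), any fixed real linear combination of its real and imaginary parts has gradient $O(1)$ and Hessian norm $O(1/k)$ in $L^4$. If the variance of this combination has a positive limit, Theorem A.1(6) gives a normal limit. Otherwise the combination tends to zero in $L^2$. So the vector converges in law to a centred jointly Gaussian vector $(h,\zeta,\zeta')$ with the limiting covariance.

Rotation invariance of $Z$, conditioning on $X$ and Lemma B.2 give

$$\mathbb E\zeta^2=\mathbb E\zeta'^2=0,\qquad\mathbb Eh^2=\mathbb Eh\zeta=\mathbb E\zeta\zeta'=\sigma^2.$$

Thus $\zeta-h$ is independent of $h$, and $\mathbb E(\zeta-h)^2=-\sigma^2$. With $\psi(t)=e^{t-\sigma^2/2}$, it follows that

$$\mathbb E[e^\zeta\mid h]=\psi(h),\qquad\mathbb E\,e^{\zeta+\zeta'}=e^{\sigma^2}=\mathbb E\,\psi(h)^2.$$

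Put $\Omega=\Omega_{2b}$, so that $\mathbb P(Z\in\Omega)\to1$. By Lemma B.1 and Theorem A.1(4), $(K-P)(Z)\mathbf 1_{Z\in\Omega}\to0$ in probability, and $e^{K(Z)}\mathbf 1_{Z\in\Omega}$ is bounded in $L^4$. Moreover

$$\mathbb E\,\ell_0(X)^2=\mathbb E\big[e^{K(Z)+K(Z')};\ Z,Z'\in\Omega\big].$$

Let $\psi_q=\min\{\psi,q\}$. Uniform integrability now gives

$$\mathbb E\big(\ell_0(X)-\psi_q(H(X))\big)^2\longrightarrow\mathbb E\,e^{\zeta+\zeta'}-2\,\mathbb E\,e^\zeta\psi_q(h)+\mathbb E\,\psi_q(h)^2=\mathbb E\big(\psi(h)-\psi_q(h)\big)^2.$$

The last expression tends to zero as $q\to\infty$. Hence $\ell(X)$ converges in law to $\psi(h)$, and

$$\Delta_k=\mathbb E(1-\ell(X))_+\longrightarrow\mathbb E(1-\psi(h))_+=2\Phi(\sigma/2)-1.$$

Suppose now that $\sigma=\infty$. Fix $s>0$, and let $j\le k$ be the least integer with $\sigma_j\ge s$. By (3), $\alpha,\beta\to0$. So $j\to\infty$ and $\sigma_j\to s$, while $j\kappa^2\to0$. Monotonicity gives $\liminf\Delta_k\ge2\Phi(s/2)-1$. Let $s\to\infty$. $\square$

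### C.3 Proof of Corollary 2.4

The positive semidefinite $n\times n$ matrix $\sum_iT_i^\top T_i$ has trace $p$, so $\tau\ge p^2/n$. By (3), $\beta\ge1/n$. Apply part 1 of Theorem 2.2. $\square$

### C.4 Proof of Theorem 3.1

Let $\Pi$ be the projection onto words of length less than $M$. Then $R_i^\top R_j=\delta_{ij}\Pi$. A product of the $R_i$ and their transposes has trace zero unless it has equally many factors of each kind, since otherwise it changes word length.

It follows that the $2d$ matrices $R_i/\sqrt m$ and $R_i^\top/\sqrt m$ form an orthonormal basis of $\mathcal T$, and that $\alpha=0$. Also $\kappa^2\le2d/m$. Wick's formula gives

$$\operatorname{Cov}\big((GLG^\top)_{jl},(GL'G^\top)_{j'l'}\big)=\delta_{jj'}\delta_{ll'}\operatorname{tr}(L^\top L')+\delta_{jl'}\delta_{lj'}\operatorname{tr}(LL').$$

So the entries of the $A_i$ are centred and uncorrelated with variance one. The distance in the theorem is therefore $\Delta_k$.

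To compute $\beta$, consider the six patterns of four factors with two transposes. Two of them alternate, and up to rotation they give

$$\operatorname{tr}(R_i^\top R_jR_l^\top R_h)=\delta_{ij}\delta_{lh}\,m.$$

There are $(m-1)/d$ words of length at most $M-2$, so up to rotation the other four give

$$\operatorname{tr}(R_i^\top R_j^\top R_lR_h)=\delta_{jl}\delta_{ih}\,\frac{m-1}d.$$

Each pattern has $d^2$ admissible index choices. Hence

$$\beta^2=\frac{2d^2m^2+4(m-1)^2}{m^4},\qquad\sigma_k=\frac{k^2}{2m}\sqrt{d^2+2(1-1/m)^2}.$$

Since $n=dm+1$, part 1 of Theorem 2.2 gives the two-sided bound.

If $0<\lambda<\infty$, then $k\to\infty$, $k\kappa^2\to0$ and $\sigma_k\to\frac12d\sqrt{d^2+2}\,\lambda$. Part 2 gives the limit. The cases $\lambda=0$ and $\lambda=\infty$ follow by monotonicity in $k$. $\square$

### C.5 Proof of Proposition 3.3

The matrix $R_0$ raises word length by two, with $|R_0|^2=m-1$ and $\|R_0\|\le d$. Adjoining $R_0/\sqrt{m-1}$ and its transpose to the preceding basis therefore gives an orthonormal basis, and $\kappa^2\le C/n$. By (3), $\alpha\le C/\sqrt n$ and $\beta\le C/n$. On the other hand,

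$$\alpha\ge\frac{\operatorname{tr}(R_0^\top R_1R_1)}{m\sqrt{m-1}}=\frac{\sqrt{m-1}}{dm}\ge\frac c{\sqrt n}.$$

When $k^3\le n$ we have $k^2/n\le\sqrt{k^3/n}$. So $\min\{1,\sigma_k\}$ is comparable to $\min\{1,\sqrt{k^3/n}\}$, and Theorem 2.2 applies. $\square$

### C.6 Proof of Proposition 3.4

We may assume that $k^2r\le cn$ with $c$ small, since otherwise the bound is trivial. Write $\Pi_F$ for the orthogonal projection onto a subspace $F$.

Let $E$ consist of the homogeneous elements $v$ of degree $M-1$ for which $v,ve_1,\dots,ve_d$ are all orthogonal to $U$. Since $d\ge2$,

$$\dim E\ge d^{M-1}-(d+1)r\ge m/4.$$

Put $V=\bigoplus_iEe_i$. The spaces $U,E,V$ are mutually orthogonal. The matrix $R_i'=R_i(I-\Pi_E)$ vanishes on $V$, and its range is orthogonal to $V$. For an orthonormal basis $(v_j)$ of $E$,

$$\sqrt m\,A_i=GR_i'G^\top+\sum_jG(v_je_i)\,(Gv_j)^\top.$$

Given $G|_{V^\perp}$, the rows of the $A_i$ are thus independent Gaussian vectors with covariance $\Gamma=G\Pi_EG^\top/m$. Their means are the rows of $GR_i'G^\top/\sqrt m$.

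Obtain $G'$ from $G$ by resampling $G|_U$ independently, and define $A'$ from $G'$. Then $A'$ has the law of $A=(A_1,\dots,A_d)$ and is independent of $G|_U$.

Given $G|_{V^\perp}$ and $G'|_U$, the tuples $A$ and $A'$ are Gaussian with the same row covariance $\Gamma$. Their means differ by

$$\mu=m^{-1/2}\big(GQ_iG^\top-G'Q_iG'^\top\big)_{i\le d},\qquad Q_i=R_i'-\Pi_{U^\perp}R_i'\Pi_{U^\perp}.$$

Here $|Q_i|^2\le2r$. The two terms have equal expectations, and each of their entries has variance at most $2|Q_i|^2$. Hence $\mathbb E|\mu|^2\le Ck^2r/n$.

By Theorem A.1(1), $\Gamma\ge I/16$ outside an event of probability $e^{-cn}$. When $\Gamma\ge I/16$, the two conditional laws have total variation distance at most $2|\mu|$. Therefore

$$d_{\rm TV}\big((A,G|_U),(A',G|_U)\big)\le2\,\mathbb E|\mu|+e^{-cn}\le Ck\sqrt{r/n}.$$

Finally, $d_{\rm TV}(A',\mathcal G)\le Ck^2/n\le Ck\sqrt{r/n}$ by Theorem 3.1, using monotonicity when $k<4$. The triangle inequality completes the proof. $\square$
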